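# Price Wars Are Local in Random Geometric Assignment Problems with a Surplus of Objects or a Bounded Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of random persons to random objects in a cube of $\mathbb R^d$, $d\ge2$, with costs $|x-y|^q$, $q>0$, and a penalty for each unassigned person. The two lists are Poisson with bounded intensities, and the intensity of objects is bounded below. They may be independent, or noisy copies of one another with positive rates of missed detections and false alarms. We assume either that the intensity of objects exceeds that of persons by a fixed margin, or that the penalty is bounded. We prove that removing one point then changes the optimal assignment only within a distance that has an exponential tail, uniformly in the size of the cube. The same holds for the extent of the price war that one new point starts in a forward or reverse auction with sufficiently small $\epsilon$. It follows that these problems can be solved exactly in linear expected time, with unit-cost real arithmetic. For independent lists, with the penalty and both intensities bounded below, we also obtain a central limit theorem for the optimal cost, provided the penalty is at most of the order of the largest possible arc cost.

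**Keywords:** Assignment, auction algorithm, data association, decay of correlations, Poisson process.

## 1. Introduction

In the asymmetric assignment problem, $m$ persons are matched at minimum cost with $m$ out of $n>m$ objects. Auction algorithms solve it by letting unassigned persons raise prices and unassigned objects lower them. Their main difficulty is the price war, in which a group of bidders repeatedly displace one another. Bertsekas and Castañon [5] designed their forward/reverse auction to cope with price wars in multiobject tracking, where persons and objects are points in space and costs grow with distance. They observed that as the measurement noise increases, the competing groups grow and the problems become much harder.

This raises the question whether the groups eventually become as large as the problem itself. When the points are well separated, the graph of plausible pairs breaks into small components. Beyond a percolation threshold it has a giant component, and one new measurement could conceivably rearrange the assignment across the whole field.

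We show that, for Poisson data with a surplus of objects or a bounded penalty for unassigned persons, no such transition occurs. The influence of a point on the exact optimum has an exponential tail in every dimension $d\ge2$, for all costs $|x-y|^q$. The surplus may be arbitrarily small, and the penalty and the noise arbitrarily large, provided they stay fixed as the cube grows. For correlated lists we require positive rates of missed detections and false alarms. The conclusion is false when the intensities are equal and the penalty is unrestricted.

We derive three consequences in this model. The Hungarian method, with persons inserted in random order, takes linear expected time. The optimal partner of a person can be found from a surrounding window, with an error probability that decays exponentially in the radius of the window. For independent lists, under mild additional bounds, the optimal cost is asymptotically normal.

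Decay of correlations for optimal matchings has been studied mainly for independent arc weights. It is known for exponential weights on sparse random graphs [10], and on bounded-degree graphs that are locally tree-like or have degree at most three [11]. Geometric costs are strongly dependent, and their graphs have many short cycles. For data association, local approximation of the posterior distribution has been established on the line [9]. The order of magnitude of the random Euclidean cost is well studied, for both complete [3] and incomplete [4] matching. To our knowledge, exponential locality of the exact optimum beyond the percolation threshold was not known in any dimension $d\ge2$.

As for algorithms, the planar asymmetric problem can be solved in time $O((n+m^2)\operatorname{polylog}n)$ [1]. For squared distances, the balanced problem on randomly colored planar points, which our surplus condition excludes, can be solved in expected time $n^{7/4}$ up to logarithmic factors [15]. For polynomially bounded integer costs, general flow methods take time almost linear in the number of arcs [7].

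Our proof cuts an alternating path by deleting nearby matched pairs and inserting one object, without disturbing the remaining prices. Comparing probabilities through local modifications is a standard idea in percolation [2]. The difficulty here is that the new object must lie on a prescribed sphere, an event of probability zero. We compensate by showing that the radius of this sphere has a bounded density as a function of the deleted points. The trees of tight arcs that we use also appear, for balanced and nearly balanced problems, in [6] and [14].

Our bounds concern the extent of a price war, not the number of $\epsilon$-bids within it, and the constants are far from sharp. The test problems of [5] also differ from our model in some details. In particular, they round the costs and delete long arcs independently of the penalty.

Section 2 defines the problem and identifies the points that can take part in a price war. Section 3 states and proves the main result, Proposition 3. Section 4 gives the consequences.

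## 2. Geometric assignment problems

Fix $d\ge2$, $q>0$, a penalty $\Lambda>0$, and a cube $\Omega=[0,L]^d$ with $L\ge1$. A *configuration* $\xi$ is a finite set of points of $\Omega$, each labeled as a person or an object. We write $\xi+v$ and $\xi-v$ for adding and removing a point.

An *assignment* $S$ is a set of disjoint person-object pairs. Its cost is the sum of $c(x,y)=|x-y|^q$ over its pairs, plus $\Lambda$ for each unassigned person. The optimal cost is denoted $V(\xi)$. Giving each person a private artificial object of cost $\Lambda$ puts the problem in the form of [5]. If $\Lambda>(\sqrt d\,L)^q$ and the persons do not outnumber the objects, an optimal assignment covers all persons, and we have the classical asymmetric problem.

We call $\xi$ *generic* if distinct assignments have distinct costs. Subsets of a generic configuration are generic, and we denote the unique optimal assignment by $S(\xi)$. Lebesgue-almost every configuration is generic. Indeed, the difference of the costs of two assignments is real analytic on the connected set where no two points coincide. It is not constant, because its mixed derivative in $x$ and $y$ is nonzero when $(x,y)$ belongs to just one of the assignments.

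DEFINITION 1. *An assignment $S$ and a pair $(u,p)$ satisfy complementary slackness (CS) if*

$$u(x)-p(y)\le c(x,y),\quad u(x)\le\Lambda,\quad p(y)\ge0,\qquad\text{for all persons }x\text{ and objects }y,\tag{1a}$$

$$u(x)-p(y)=c(x,y),\qquad\forall\,(x,y)\in S,\tag{1b}$$

$$u(x)=\Lambda,\quad p(y)=0,\qquad\text{for all unassigned }x\text{ and }y.\tag{1c}$$

*We then call $(u,p)$ an equilibrium. An arc satisfying the equality in (1b) is called tight.*

Here $p$ is the price and $-u$ the profit. By duality, $V(\xi)$ is the maximum of $\sum u-\sum p$ subject to (1a). The maximizers are the equilibria, and each satisfies CS with precisely the optimal assignments. There is a componentwise least equilibrium [16], and it satisfies [13]

$$u(x)=V(\xi)-V(\xi-x).\tag{2}$$

Unless stated otherwise, $(u,p)$ denotes the least equilibrium. We put $r(x)=u(x)^{1/q}$ and let $B(x)$ be the closed ball with center $x$ and radius $r(x)$. It contains every object joined to $x$ by a tight arc.

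DEFINITION 2. *Given an optimal assignment $S$ and an equilibrium, a chain of a person $x_0$ is a sequence of distinct points $x_0,y_0,x_1,y_1,\dots$ with $(x_t,y_t)\in S$ and $(x_{t+1},y_t)$ tight. Its last point, the root, must be an object of price zero or an unassigned person.*

To *shift* along a chain is to replace its pairs $(x_t,y_t)$ by its pairs $(x_{t+1},y_t)$. The next proposition shows that each person has one chain in the least equilibrium. The persons whose chains have a given root form a *tree* $T$, and we call $\Omega\cap\bigcup_{x\in T}B(x)$ its *zone*.

PROPOSITION 1. *Let $\xi$ be generic.*

(a) *Each person $x$ has exactly one chain in the least equilibrium, and shifting along it gives $S(\xi-x)$. If $x$ has a chain in another equilibrium, it is the same chain, and the two equilibria agree along it.*

(b) *For $v\in\xi$, let $(\xi^+,\xi^-)=(\xi,\xi-v)$ if $v$ is a person, and $(\xi^+,\xi^-)=(\xi-v,\xi)$ if $v$ is an object. The least $u$ of $\xi^-$ is at most that of $\xi^+$. The persons whose partner or value of $u$ differs in the two problems, if any, belong to a single tree of $\xi^+$ whose zone contains $v$.*

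*Proof.* (a) By (2), the least equilibrium restricts to an equilibrium of $\xi-x$. It thus satisfies CS with both $S(\xi)$ and $S(\xi-x)$, so the component of $x$ in their symmetric difference is a chain. Conversely, shifting along a chain of any equilibrium gives an assignment that satisfies CS for $\xi-x$. This must be $S(\xi-x)$, so the chain is unique. The dual variables along it are determined by (1c), the value at the root, and the tight arcs.

(b) Start from the least equilibrium of $\xi^+$. If $v$ is a person, shift along its chain and remove it. If $v$ is an object, set

$$p(v)=\max\Big\{0,\ \max_x\,[u(x)-c(x,v)]\Big\}.\tag{3}$$

If $p(v)=0$, leave $v$ unassigned. Otherwise take a maximizer $x$, so that $v\in B(x)$, shift along the chain of $x$, and assign $x$ to $v$.

In each case CS holds for $\xi^-$ with unchanged $u$, which proves the inequality. By (a), chains that meet have the same root. The chains in the other trees are therefore untouched, and by (a) their dual variables are still the least ones. **Q.E.D.**

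Objects whose partner or least price changes lie in the same zone, since in one of the two problems they are assigned to a person of that tree.

The proof also shows that for every $w\in\xi$, the symmetric difference of $S(\xi)$ and $S(\xi-w)$ is a path starting at $w$. Let $e(w)$ be its other end, with $e(w)=w$ if $w$ is unassigned. The *arena* $W(v)$ is the set of points $w$ of the same type as $v$ with $e(w)=e(v)$. The arena of a person is that person's tree.

The set of unassigned points of $\xi-w$ differs from that of $\xi$ in the single element $e(w)$. Hence

$$S(\xi-w)\text{ and }S(\xi-w')\text{ leave the same points unassigned}\ \Longrightarrow\ e(w)=e(w').\tag{4}$$

Consider now the iterations of [5] with threshold $\lambda=0$, artificial objects included. In a forward iteration an unassigned person bids for its best object. In a reverse iteration an unassigned object of positive price bids for its best person. Both preserve the conditions that $u-p\le c+\epsilon$ on all arcs, $u-p=c$ on assigned arcs, and $p\ge0$ on assigned objects [5, Proposition 2]. If also all $m$ persons are assigned and $p\le0$ on unassigned objects, the assignment is within $m\epsilon$ of optimal [5, Proposition 1].

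Take any state with all these properties for $\xi-v$, with zero prices on the artificial objects. Add $v$, with a sufficiently large profit or price. We call the ensuing forward iterations (if $v$ is a person) or reverse iterations (if $v$ is an object) a *price war started by $v$*.

PROPOSITION 2. *If $\xi$ is generic and $\epsilon$ is sufficiently small, depending on $\xi$, then every bidder in a price war started by $v$ belongs to $W(v)$.*

*Proof.* Take $m\epsilon$ smaller than the difference between the costs of any two assignments. Whenever $w$ is about to bid, the preceding conditions hold for $\xi-w$, so the current assignment is $S(\xi-w)$. A bid that produces a new bidder only exchanges the roles of the old and the new bidder. The other unassigned points stay the same, and (4) applies. **Q.E.D.**

## 3. Locality in random geometric assignment problems

We generate $\xi$ from three independent Poisson processes: lone persons with intensity $\alpha(x)$, lone objects with intensity $\beta(y)$, and person-object pairs with intensity $g(x,y)$ on $\Omega\times\Omega$. The pairing is then forgotten. The persons by themselves form a Poisson process, and so do the objects, with intensities

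$$\bar\alpha(x)=\alpha(x)+\int g(x,y)\,dy,\qquad\bar\beta(y)=\beta(y)+\int g(x,y)\,dx.$$

Let $\kappa(z)=(1+|z|)^{-d-1}$, and note that $\kappa(z+z')\ge\kappa(z)\kappa(z')$.

ASSUMPTION 1. *For some $A\ge1$ we have, everywhere,*

$$\bar\alpha\le A,\qquad\bar\beta\le A,\qquad\beta\ge1/A,\qquad g(x,y)\le A\,\alpha(x)\,\kappa(x-y),$$

*and at least one of the following holds:*

- *(bounded penalty) $\Lambda\le A$;*
- *(surplus) $\bar\beta\ge\bar\alpha+1/A$, with $\Lambda$ arbitrary.*

Independent lists correspond to $g=0$. For a tracking model, take homogeneous Poisson targets in $\mathbb R^d$ and enter each in each list independently with a probability in $(0,1)$. Add Gaussian noise and a fixed bias in the second list, and keep the points in $\Omega$. With a fixed penalty, this satisfies Assumption 1 for every target density and positive noise level.

Divide $\Omega$ into $\lceil L\rceil^d$ equal cubes, called *cells*. All constants below depend only on $d$, $q$, and $A$. The positive constants $C$ and $\gamma$ may change from line to line. Our main result is the following.

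PROPOSITION 3. *Under Assumption 1, for every cell $Q$ and every $s\ge0$, each of the following holds with probability at least $1-Ce^{-\gamma s}$.*

(a) *Every zone of $\xi$ that meets $Q$ has diameter at most $s$.*

(b) *For every $v\in\xi\cap Q$, all points farther than $s$ from $v$ have the same partner and the same least dual variable in $\xi$ and in $\xi-v$.*

(c) *For every $v\in\xi\cap Q$, the arena $W(v)$ has diameter at most $s$.*

The last part of Assumption 1 cannot be dropped. Take $g=0$, $\alpha=\beta=1$, and $\Lambda>(\sqrt d\,L)^q$. With probability bounded away from zero, the persons outnumber the objects by between $1$ and $L^{d/2}$. All prices are then positive, so the roots are the unassigned persons, and some tree has at least order $L^{d/2}$ persons. Part (a), in contrast, would give all zones diameter $O(\log L)$ with high probability.

The proof occupies the rest of this section. We show that a long chain has many persons at which it can be cut, and that the number of such persons has an exponential moment.

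We first record two properties of the law of $\xi$. Let $d\xi$ be the measure that equals $1/k!$ times Lebesgue measure on $k$-tuples of typed points, summed over $k\ge0$. For $f\ge0$,

$$\int\sum_{\Gamma\subset\xi}f(\xi-\Gamma,\Gamma)\,d\xi=\iint f(\zeta,\Gamma)\,d\zeta\,d\Gamma.\tag{5}$$

The law of $\xi$ is $J(\xi)\,d\xi$, where $J$ is proportional to the sum, over all ways to split $\xi$ into pairs and lone points, of $\prod g\prod\alpha\prod\beta$. Put $H(z,\xi)=\sum_{w\in\xi}\kappa(z-w)$. Then

$$J(\xi+y)\ge J(\xi)/A\quad\text{for an object }y,\qquad J(\xi)\le A^3H(v,\xi)\,J(\xi-v)\quad\text{for }v\in\xi.\tag{6}$$

The first inequality follows by keeping the terms in which $y$ is lone. For the second, if $v=x$ is a person, write

$$J(\xi)=\alpha(x)J(\xi-x)+\sum_yg(x,y)J(\xi-x-y)$$

and use the first. If $v=y$ is an object, expand in the same way and use $\alpha(x)J(\xi-x-y)\le J(\xi-y)$.

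### 3.1. Bounds on the radii

*Dyadic* cubes are those obtained from $\Omega$ by repeated bisection. A dyadic cube of side $\rho$ is *regular* if its numbers of persons and of objects are each within $\rho^d/(4A)$ of their means. Each of these two requirements fails with probability at most $2e^{-\gamma\rho^d}$.

A regular cube has at most $2A\rho^d$ points of each type. In the surplus case it has at least $\rho^d/(2A)$ objects, and at least $1+\delta$ times as many objects as persons, where $\delta=1/(4A^2)$. Fix $\eta$ with

$$0<\eta\le\frac1{10\sqrt d},\qquad(1-\eta)^{-d}<1+\delta.$$

PROPOSITION 4. *There are constants $K_1,C_1\ge1$ with the following property. Let $w\in\Omega$ and let $\ell\ge1$ be a dyadic side length. Suppose that every dyadic cube of side $\rho\ge\ell$ within distance $K_1\rho$ of $w$ is regular. Then*

$$H(w,\xi)\le C_1\ell^d,\qquad r(x)\le C_1\ell+\eta|x-w|\quad\text{for all persons }x.$$

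*Proof.* For every $\rho\ge\ell$ there are at most $C\rho^d$ points within distance $\rho$ of $w$. Summing over dyadic scales gives the first bound. The second is immediate if $\Lambda\le A$, so consider the surplus case.

Let $x^*$ maximize $r(x)-\eta|x-w|$, and suppose that the maximum exceeds $C_1\ell$. With $r=r(x^*)$, we have

$$r>C_1\ell,\qquad|x^*-w|\le r/\eta,\qquad r(x)\le r+\eta|x-x^*|\quad\forall\,x.\tag{7}$$

Since $\Omega$ is regular, some object is unassigned, so $r\le\sqrt d\,L$. For an integer $N$ to be fixed, put $b=d^{-1/2}(N+1)^{-1/q}$ and choose a dyadic side $\rho\in(br/2,br]$. We have $\rho\ge\ell$ if $C_1\ge2/b$. Arcs within a cube of side $\rho$ cost at most $r^q/(N+1)$.

Set $P_0=\{x^*\}$. For $k<N$, let $O_k$ be the set of objects in the dyadic cubes of side $\rho$ that contain a person of $P_k$, and let $P_{k+1}$ be the set of their owners. By (1a), (1b), and induction, the prices in $O_k$ and the values of $u$ in $P_{k+1}$ are at least

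$$r^q\Big(1-\frac{k+1}{N+1}\Big)>0.$$

Thus every object of $O_k$ has an owner, and $|P_{k+1}|=|O_k|$.

If $P_k$ lies within distance $s_k$ of $x^*$, then by (7), $P_{k+1}$ lies within distance $(s_k+2r)/(1-\eta)$. So all the $P_k$ lie within distance $M\rho$ of $x^*$, where $M=4N(1-\eta)^{-N}/b$. With $K_1=M+2/(b\eta)$, all dyadic cubes of side $\rho$ meeting this ball are regular. Therefore

$$\frac{(1+\delta)^{N-1}}{2A}\le\frac{|P_N|}{\rho^d}\le2A(2M+2)^d.$$

By the choice of $\eta$, this is false for a sufficiently large constant $N$. **Q.E.D.**

Let $\ell_0$ be a large constant, and put $R_0=2C_1\ell_0$ and $H_0=C_1(2\ell_0)^d$. Proposition 3 is trivial for bounded $L$, so we assume $L\ge8R_0$. Choose a dyadic side $\ell\in[\ell_0,2\ell_0)$ and call the dyadic cubes of this side *blocks*. Two blocks are adjacent if they touch.

An irregular dyadic cube of side $\rho\ge\ell$ *spoils* the blocks within distance $K_1\rho$ of it. A block that is not spoiled is *tame*. For every point $w$ of a tame block,

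$$H(w,\xi)\le H_0,\qquad r(x)\le R_0+\eta|x-w|\quad\forall\,x.\tag{8}$$

PROPOSITION 5. *If $\ell_0$ is sufficiently large, then for each block $Q$ and each $N\ge1$, with probability at least $1-2e^{-N}$, every connected set of $N$ blocks containing $Q$ has at least $N/2$ tame blocks.*

*Proof.* There are at most $e^{CN}$ such sets; fix one. With $K_2=(2K_1+3)^d$, a cube of side $2^k\ell$ spoils at most $K_22^{kd}$ blocks. At most $K_2N$ cubes of each size can spoil a block of our set.

If more than $N/2$ of its blocks are spoiled, then more than $N/4$ are spoiled through the counts of one type of point. The maximal spoiling cubes of that type have disjoint interiors and spoil the same blocks, so they satisfy $\sum2^{kd}\ge N/(4K_2)$.

Counts of one type in disjoint cubes are independent. Each is irregular with probability at most $\exp(-2a2^{kd})$, where $a\ge1$ can be made arbitrarily large by increasing $\ell_0$. Summing over the two types and all families of cubes, we bound the probability by

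$$2e^{-aN/(4K_2)}\prod_{k\ge0}\big(1+e^{-a2^{kd}}\big)^{K_2N}\le2\exp\Big(-\frac{aN}{4K_2}+K_2N\Big).$$

For large $a$ this is at most $2e^{-(C+1)N}$. **Q.E.D.**

### 3.2. Exposed persons

For the chain $x_0,y_0,x_1,\dots$, let $U(x_0)=\Omega\cap\bigcup_tB(x_t)$. This set is connected, since $B(x_t)$ and $B(x_{t+1})$ both contain $y_t$. Let

$$F_t=\big\{z\in\Omega:\ |z-x_t|=r(x_t),\ \ |z-x_k|\ge r(x_k)\ \ \forall\,k<t\big\}.$$

We use three constants $R$, $H_1$, and $\sigma>0$, to be chosen in Proposition 6. Put $\omega=(1+5R)^{-d-1}$, and define $H^*$ like $H$, but with the terms of the objects multiplied by $\omega$.

DEFINITION 3. *The person $x_t$ is exposed on the chain of $x_0$ if*

$$r(x)\le R+|x-x_t|/2\quad\text{for all persons }x,\tag{9a}$$

$$H^*(x_t,\xi)\le H_1,\tag{9b}$$

$$\operatorname{area}(F_t)\ge\sigma,\tag{9c}$$

*where area means $(d-1)$-dimensional measure. The number of exposed persons on the chain is denoted $\nu(x_0,\xi)$.*

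PROPOSITION 6. *There are constants $R,H_1,\sigma,C_2$ such that, if $U(x_0)$ has diameter greater than $2$ and contains a point $w$ of a tame block, then the chain of $x_0$ has an exposed person within distance $C_2$ of $w$.*

*Proof.* Choose a cube $Q'\subset\Omega$ of side $8R_0$ containing all points of $\Omega$ within distance $4R_0$ of $w$. If $B(x)$ meets $Q'$, then (8) gives

$$r(x)\le R_0+\eta\big(8\sqrt d\,R_0+r(x)\big),$$

so $r(x)\le2R_0$ and $|x-w|\le C_2:=(8\sqrt d+2)R_0$. By (8) again, at most $H_1:=H_0(1+C_2)^{d+1}$ balls meet $Q'$.

The connected set $U(x_0)$ has points at every distance in $[0,1]$ from $w$. Hence some ball of the chain comes within distance $1$ of $w$ and has radius at least $1/(2H_1)$. By (8) its center lies in $Q'$. It therefore covers a part of $Q'$ of volume at least some constant $v_0\in(0,1]$.

Let $t$ be the first index for which $G=B(x_0)\cup\dots\cup B(x_t)$ covers volume at least $v_0$ of $Q'$. One ball covers at most a quarter of $Q'$, so $G$ covers at most half. By the relative isoperimetric inequality in a cube,

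$$\operatorname{area}(\partial G\cap Q')\ge\gamma\,v_0^{(d-1)/d}.$$

Each point of $\partial G\cap Q'$ lies in some $F_k$ whose ball meets $Q'$. One of these sets thus has area at least $\sigma:=\gamma v_0^{(d-1)/d}/H_1$. By (8), the corresponding person satisfies (9b), and satisfies (9a) with $R=R_0+C_2$. **Q.E.D.**

### 3.3. The density of an alternating sum

Fix an integer $j\ge2$ with $j>q/d$, and an even integer $K\ge j+5$. For $w_1,\dots,w_K\in\mathbb R^d$, let

$$\Psi(w)=\sum_{k=1}^K(-1)^{k-1}|w_k|^q.$$

PROPOSITION 7. *For each $R'>0$ there is a constant $C(R')$ such that, for all measurable $h:\mathbb R^d\to\mathbb R$ and $\varphi:\mathbb R\to[0,\infty]$,*

$$\int_{|w_1|,\dots,|w_K|\le R'}\varphi\big(\Psi(w)+h(w_1+\dots+w_K)\big)\,dw\le C(R')\int\varphi(a)\,da.$$

*Proof.* Take the $w_k$ independent and uniform in the ball of radius $R'$. Their sum has bounded support, so it suffices to show that $(\sum w_k,\Psi)$ has a bounded joint density.

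Let $\ell_k=|w_k|$, and let $\chi$ be the characteristic function of the uniform distribution on the unit sphere. We use the standard bound $|\chi(\tau)|\le C\min\{1,|\tau|^{-(d-1)/2}\}$. Given all the lengths, Fourier inversion bounds the density of $\sum w_k$ by

$$Y=\int\prod_{k=1}^5|\chi(\ell_k\tau)|\,d\tau.$$

Since $\mathbb E\,\ell_k^{-(d-1)/2}<\infty$ and $5(d-1)/2>d$, we have $\mathbb EY<\infty$.

The density of $\ell_k^q$ is proportional to $a^{d/q-1}$ on a bounded interval, so it belongs to $L^{j/(j-1)}$. By Young's inequality, a signed sum of $j$ such independent variables has a bounded density. Given $\ell_1,\dots,\ell_5$, the variable $\Psi$ thus has density at most a constant $C'$ depending on $R'$. For Borel sets $E\subset\mathbb R^d$ and $I\subset\mathbb R$, we obtain

$$\Pr\Big(\sum w_k\in E,\ \Psi\in I\Big)\le|E|\ \mathbb E\big[Y\mathbf 1_{\{\Psi\in I\}}\big]\le C'\,\mathbb EY\,|E|\,|I|.$$

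**Q.E.D.**

### 3.4. Cutting a chain

The next proposition is the main step.

PROPOSITION 8. *There is a constant $\theta>0$ such that, for every block $Q$,*

$$\mathbb E\sum_{x_0\in Q}e^{\theta\nu(x_0,\xi)}\le2\,\mathbb E\,m_Q,$$

*where the sum is over the persons in $Q$ and $m_Q$ is their number.*

*Proof.* Denote the left side by $Z$. It is finite, since $\nu$ is at most the total number of persons. Call $x_t$ *cuttable* if it is exposed and at least $K/2$ persons follow it on the chain. Let $\nu_t$ be the number of exposed persons among $x_0,\dots,x_t$. We will prove that

$$\mathbb E\sum_{x_0\in Q}\ \sum_{t:\ x_t\text{ cuttable}}e^{\theta\nu_t}\le CZ,\tag{10}$$

with $C$ independent of $\theta$.

*The cut.* Let $\xi$ be generic and $x_t$ cuttable. Write $v_0=x_t$, $v_1=y_t,\dots,v_K=x_{t+K/2}$ for consecutive points of the chain. Consecutive balls meet, so (9a) gives

$$|x_{k+1}-x_t|\le3|x_k-x_t|+4R,\qquad k\ge t.$$

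Hence $|v_2-x_t|\le4R$, and the persons among the $v_k$ lie within $R_1=2R\cdot3^{K/2}$ of $x_t$.

Let $\Gamma$ consist of $y_t$, all persons within distance $R_1$ of $x_t$ other than $x_0,\dots,x_t$, and the objects assigned to those persons. Then $\Gamma$ contains $v_1,\dots,v_K$, and by (9a) it lies within distance $2R_1$ of $x_t$. Put $\zeta=\xi-\Gamma$. The only point of $\zeta$ that has lost its partner is $x_t$.

Place a new object at any $z\in F_t$, give it price zero, and assign it to $x_t$. Keep all other pairs and dual variables of $\zeta$. We claim that CS holds for $\zeta+z$. Only the arcs at $z$ need checking. The arc $(x_t,z)$ is tight, and the arcs $(x_k,z)$ with $k<t$ satisfy (1a) by the definition of $F_t$. Any other person $x\in\zeta$ has $|x-x_t|>4R$, so

$$|x-z|\ge|x-x_t|-R\ge R+|x-x_t|/2\ge r(x).$$

This proves the claim.

Suppose that $\zeta+z$ is generic. By Proposition 1(a), the chain of $x_0$ in it is $x_0,y_0,\dots,x_t,z$, with the same radii as before. The least radii of the other persons are no larger than before. Furthermore, $z$ is within $5R$ of the deleted person $v_2$, so $\omega\kappa(\cdot-z)\le\kappa(\cdot-v_2)$ and $H^*(\cdot,\zeta+z)\le H^*(\cdot,\xi)$. All exposed persons among $x_0,\dots,x_t$ therefore remain exposed, and

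$$\nu(x_0,\zeta+z)\ge\nu_t.\tag{11}$$

For any configuration $\zeta$, persons $x_0,x\in\zeta$, and new object $z\in\Omega$, define

$$\Phi(\zeta,x_0,x,z)=\begin{cases}\infty&\text{if }\zeta+z\text{ is not generic},\\ e^{\theta\nu(x_0,\zeta+z)}&\text{if it is generic and the chain of }x_0\text{ ends with }x,z,\\0&\text{otherwise.}\end{cases}$$

Let $r_0$ be the radius of a sphere of area $\sigma$. For $a\in[r_0^q,R^q]$, let $\varphi_{\zeta,x_0,x}(a)$ be the surface integral of $\Phi$ over $\{z\in\Omega:c(x,z)=a\}$. Set it to zero for other $a$. By (9c), (11), and polar coordinates,

$$\sigma e^{\theta\nu_t}\le\varphi_{\zeta,x_0,x_t}\big(u(x_t)\big),\qquad\int\varphi_{\zeta,x_0,x}(a)\,da\le C\int_\Omega\Phi(\zeta,x_0,x,z)\,dz.\tag{12}$$

*Dependence on the deleted points.* Adding the tightness equations along the chain gives

$$u(x_t)=\Psi(v_1-v_0,\dots,v_K-v_{K-1})+u(v_K).\tag{13}$$

Let $\Gamma'=\Gamma-\{v_1,\dots,v_K\}$. Removing the assigned pairs $(v_0,v_1),\dots,(v_{K-2},v_{K-1})$ from $\xi$ leaves

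$$\xi^\circ=\zeta-x_t+\Gamma'+v_K.$$

This removal preserves CS and the chain of $v_K$. By Proposition 1(a) and (2),

$$u(v_K)=V(\xi^\circ)-V(\xi^\circ-v_K).$$

For fixed $\zeta$, $x_t$, and $\Gamma'$, the right side is a function $h(v_K)$ that does not depend on $v_1,\dots,v_{K-1}$.

Also, (9b) gives $H(v,\xi)\le(1+2R_1)^{d+1}H_1/\omega$ for all $v\in\Gamma$. Removing these points one at a time and using (6), we obtain, for a constant $C_3$,

$$J(\xi)\le C_3^{K+|\Gamma'|}J(\zeta).\tag{14}$$

*Summation.* Given $\xi$, distinct pairs $(x_0,t)$ yield distinct tuples $(x_0,x_t,v_1,\dots,v_K,\Gamma')$. We apply (5), (13), (14), and the first part of (12), retaining only the distance restrictions on the deleted points. The left side of (10) is then at most

$$\frac1\sigma\int d\zeta\,J(\zeta)\sum_{x_0\in\zeta\cap Q,\ x\in\zeta}\ \int d\Gamma'\,C_3^{K+|\Gamma'|}\int\varphi_{\zeta,x_0,x}\big(\Psi+h(v_K)\big)\,dv_1\cdots dv_K,$$

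where $x_0$ and $x=v_0$ are persons, and $\Gamma'$ and the $v_k$ lie within distance $2R_1$ of $x$.

By Proposition 7 with $R'=4R_1$ and the second part of (12), the innermost integral is at most $C\int\Phi\,dz$, uniformly in $\Gamma'$. The integral over $\Gamma'$ is an exponential series, bounded by a constant. Using $J(\zeta)\le AJ(\zeta+z)$ and (5) once more, we arrive at the bound

$$C\iint J(\zeta+z)\sum_{x_0,x}\Phi(\zeta,x_0,x,z)\,dz\,d\zeta=C\,\mathbb E\sum_{x_0\in Q}\ \sum_{x,z\in\xi}\Phi(\xi-z,x_0,x,z).$$

Almost surely $\xi$ is generic, and for each $x_0$ at most one person-object pair $(x,z)$ ends its chain. This proves (10).

Finally, all but at most the last $K/2$ exposed persons of a chain are cuttable. The inner sum in (10) is thus at least

$$\sum_{k=1}^{\nu-K/2}e^{\theta k}\ge\frac{e^{\theta(\nu-K/2)}-1}{\theta}.$$

Hence $(e^{-\theta K/2}-C\theta)Z\le\mathbb E\,m_Q$. For small $\theta$ the coefficient is at least $1/2$. **Q.E.D.**

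### 3.5. Proof of Proposition 3

Let $x_0$ be a person in a given block, and suppose that $U(x_0)$ has diameter greater than $s>2$. The blocks meeting $U(x_0)$ form a connected set with at least $s/(\sqrt d\,\ell)$ elements. By Proposition 5, outside an event of probability $Ce^{-\gamma s}$, at least half of them are tame.

Proposition 6 supplies an exposed person near each tame one, and each person is near boundedly many blocks. Thus $\nu(x_0,\xi)\ge\gamma s$. Proposition 8 and Markov's inequality now give, for every block and hence for every cell $Q$,

$$\Pr\big(\operatorname{diam}U(x)>s\text{ for some person }x\in Q\big)\le Ce^{-\gamma s}.\tag{15}$$

(a) Summing (15) over all cells shows that, with probability at least $1-Ce^{-\gamma s}$,

$$\operatorname{diam}U(x)\le s+\operatorname{dist}(x,Q)/4\quad\text{for all persons }x.$$

On this event, if $U(x)$ meets $Q$, then its diameter is at most $4s/3$. If $x'$ is in the same tree, then $U(x')$ meets $U(x)$, so

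$$\operatorname{dist}(x',Q)\le4s/3+s+\operatorname{dist}(x',Q)/4.$$

It follows that $\operatorname{diam}U(x')\le16s/9$. The whole zone thus lies within distance $4s$ of $Q$, which proves (a) after adjusting the constants.

(b) For persons this follows from (a) and Proposition 1(b). For an object $y$ we must bound the zones of $\xi-y$. By (5) and (6), the expected number of objects $y\in Q$ such that (a) fails for $\xi-y$ is at most

$$A^3\int_Q\mathbb E\big[(1+H(y,\xi))\,\mathbf 1\{\text{(a) fails for }\xi\}\big]\,dy.$$

The variable $H(y,\xi)$ is a sum of two Poisson integrals with bounded second moments. By the Cauchy–Schwarz inequality, the expression is at most $Ce^{-\gamma s}$.

(c) The arena of a person lies in that person's zone. For an object $y$, let $U(y)$ be the set of points on the path from $y$ to $e(y)$. By (b), these sets satisfy the analogue of (15). The sets of two objects in the same arena meet, so the argument of (a) applies. **Q.E.D.**

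## 4. Computational and probabilistic consequences

Assumption 1 is in force throughout this section. It is preserved, with the same $A$, if each person $x$ is retained independently with some probability $t(x)$. Indeed, this multiplies $\alpha$ and $g$ by $t(x)$, increases $\beta$, and leaves $\bar\beta$ unchanged.

### 4.1. Exact solution in linear expected time

We insert the persons one at a time, using the Hungarian method in the form of an ascending auction (cf. [8]). The iteration starts from an optimal assignment and any equilibrium of $\xi-v$, where $v$ is the new person.

**Exact forward iteration:**

Set $P=\{v\}$ and $u(v)=0$. Raise $u$ on $P$, and the prices of the objects assigned to $P$, at a common rate until one of the following occurs.

1. An arc from $P$ to an object whose owner is outside $P$ becomes tight. Add the owner to $P$ and continue.
2. An arc from some $x\in P$ to an unassigned object $y$ becomes tight, or $u(x)$ reaches $\Lambda$. Reassign along the tight alternating path from $v$ to $x$. Assign $x$ to $y$ or leave $x$ unassigned, respectively, and stop.

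The result satisfies CS for $\xi$. We charge unit cost for real arithmetic, comparisons, rounding down, and evaluating $c$.

PROPOSITION 9. *If the persons are inserted in uniformly random order, the method can be implemented to find $S(\xi)$ in expected time $O(L^d)$, which is linear in the expected number of points.*

*Proof.* Let $x\in P$ at some stage of an iteration. Reassigning along the tight path from $v$ to $x$ would give an assignment satisfying CS for $\xi-x$, with the same unassigned points as $S(\xi-v)$. By (4), $x$ belongs to the tree of $v$.

By weak duality, the current value of $u(x)$ is at most $V(\xi)-V(\xi-x)$. The current ball of $x$ is thus contained in its least ball. Hence the iteration involves only points in the zone of $v$. Let $Z$ be the diameter of this zone.

Store the points by cells. For $s=1,2,4,\dots$, run the iteration provisionally, using only the objects within distance $s$ of $v$. Accept the run if $s\ge\sqrt d\,L$, or if at its end $|x-v|\le s/2$ and $u(x)\le(s/2)^q$ for all $x\in P$. In an accepted run, the omitted objects cannot violate (1a).

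Since

$$\operatorname{diam}(B(x)\cap\Omega)\ge\min\{r(x),L/2\},\tag{16}$$

a run is accepted with $s\le C(1+Z)$. The work is therefore bounded by a fixed polynomial $T(v,\xi)$ in $Z$ and in the number of points within distance $C(1+Z)$ of $v$. By Proposition 3(a), the moment bounds for Poisson counts, and the Cauchy–Schwarz inequality, the maximum of $T(v,\xi)$ over the persons of a cell has a bounded second moment.

To analyze the random order, give the persons independent uniform labels in $[0,1]$. Let $\xi_t$ consist of all objects and the persons with labels at most $t$. Apart from $O(L^d)$ for initialization, the expected work is at most

$$\int_0^1\frac1t\ \mathbb E\sum_{\text{persons }v\in\xi_t}T(v,\xi_t)\,dt.$$

Each $\xi_t$ satisfies Assumption 1, and its number of persons in a cell has second moment at most $Ct$. Each cell thus contributes at most $C\sqrt t$ to the expectation. The integral is $O(L^d)$. **Q.E.D.**

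### 4.2. Solution within a window

For a cell $Q$, let $\xi^{(s)}$ consist of the persons within distance $s$ of $Q$ and the objects within distance $2s$ of $Q$.

PROPOSITION 10. *With probability at least $1-Ce^{-\gamma s}$, every person in $Q$ has the same partner, or is unassigned, in both $S(\xi)$ and $S(\xi^{(s)})$.*

*Proof.* Give independent uniform labels to the persons farther than $s$ from $Q$, and let $\xi_t$ omit those with labels greater than $t$. Suppose that inserting $v$ changes the partner of a person in $Q$. By Proposition 1(b), the zone of $v$ then meets $Q$ and has diameter at least $\operatorname{dist}(v,Q)$.

As in the preceding proof, the expected number of such insertions is at most

$$\int_0^1\frac1t\sum_{Q'}C\sqrt t\,e^{-\gamma\operatorname{dist}(Q,Q')}\,dt,$$

where $Q'$ ranges over the cells that have a point farther than $s$ from $Q$. This is at most $Ce^{-\gamma s}$.

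Now apply Proposition 3(a) to $\xi_0$ in each of the $O((1+s)^d)$ cells near $Q$. With probability at least $1-Ce^{-\gamma s}$, no ball of $\xi_0$ contains an object farther than $2s$ from $Q$. These objects are then unassigned, and deleting them leaves the optimum unchanged. **Q.E.D.**

In particular, windows of radius $C\log L$, solved separately, recover the entire optimal assignment with probability tending to one as $L\to\infty$.

### 4.3. Fluctuations of the optimal cost

PROPOSITION 11. *Suppose also that $g=0$, $\alpha\ge1/A$, and $1/A\le\Lambda\le A(\sqrt d\,L)^q$. Then $\operatorname{Var}V(\xi)$ is of order $L^d$, and the Wasserstein distance between $(V-\mathbb EV)/\sqrt{\operatorname{Var}V}$ and a standard normal variable is at most $CL^{-d/2}$.*

In the surplus case, the choice $\Lambda=2(\sqrt d\,L)^q$ gives the classical asymmetric problem, except on the exponentially unlikely event that there are too few objects.

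*Proof.* Now $\xi$ is a Poisson process of typed points; let $\mu$ be its intensity measure. Put $D_vV=V(\xi+v)-V(\xi)$. Let $a(v)$ and $b(v,w)$ be the $L^4$ norms of $D_vV$ and $D_wD_vV$. By [12, Theorem 1.1] and the Cauchy–Schwarz inequality, the Wasserstein distance is at most

$$\frac{4I_1^{1/2}+I_2^{1/2}}{\operatorname{Var}V}+\frac{I_3}{(\operatorname{Var}V)^{3/2}},\tag{17}$$

where

$$I_1=\int a(v)a(v')b(v,w)b(v',w)\,d\mu^3,\qquad I_2=\int b(v,w)^2b(v',w)^2\,d\mu^3,\qquad I_3=\int a^3\,d\mu.$$

If $v$ is a person, $D_vV$ is the value $u(v)$ in $\xi+v$. If $v$ is an object, it is the negative of (3). By (16) and the bound on $\Lambda$, every $u(x)$ is at most $C$ times the $q$th power of the diameter of its zone.

Let $\xi^*$ be $\xi$ together with those of $v,w$ that are persons. By Proposition 1(b), adding $w$ changes the values of $u$ that determine $D_vV$ on at most one tree of $\xi^*$, whose zone contains $w$. Moreover, the larger values are those of $\xi^*$. Thus, if $Z$ is the largest diameter of a zone of $\xi^*$ containing $v$ (zero if there is none),

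$$|D_wD_vV|\le CZ^q\,\mathbf 1\{Z\ge|v-w|\}.$$

Similarly $|D_vV|\le CZ^q$, with $w$ omitted from $\xi^*$.

By (5), integration over the added persons becomes summation over persons of $\xi$. Proposition 3(a) and the Cauchy–Schwarz inequality then give, for all cells $Q,Q'$,

$$\int_Qa^4\,d\mu\le C,\qquad\int_Q\int_{Q'}b^4\,d\mu^2\le Ce^{-\gamma\operatorname{dist}(Q,Q')}.$$

Applying Hölder's inequality on each product of cells and summing, we find that $I_1$, $I_2$, and $I_3$ are $O(L^d)$.

Finally, the first term of the chaos expansion and the Poincaré inequality (see [12]) give

$$\int(\mathbb E\,D_vV)^2\,d\mu\le\operatorname{Var}V\le\int\mathbb E(D_vV)^2\,d\mu.$$

The right side is $O(L^d)$. A person $v$ has $D_vV\ge0$ always, and $D_vV\ge1/A$ if there is no object within distance $1$. The latter event has probability bounded below, so the left side is at least $\gamma L^d$. Substitution in (17) completes the proof. **Q.E.D.**
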